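# On the Necessity of Nested Target Sets in Multi-Criterion Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mannor and Shimkin (2004) turn approachability into an optimization problem by prescribing a nested family of target sets, of which the learner should approach the smallest that the unknown game allows. We ask how far one can go beyond nested families. The setting is a finite recurrent stochastic game with vector rewards and an unrestricted adversary. The learner discovers the states and the adversary's actions during play and treats their names as arbitrary labels.

Call a learner admissible if there is no game in which an informed agent can guarantee strictly more in every direction of interest. For games in which the learner's action has no effect at the reference state, we prove that a learner is admissible if and only if it approaches every strictly approachable member of one nested family of convex sets, which has no jumps and does not depend on the game. For the coordinate directions, the restriction on the reference state is unnecessary.

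We also determine the finitely generated families of closed convex sets whose smallest approachable member can be learned: the union of any two members must be convex. One algorithm handles all such families, at the almost sure rate $O(n^{-1/2}\log^4 n)$. Finally, a nondecreasing upper semicontinuous function of the guaranteed rewards can be optimized by a learner if and only if it is a minimum of nondecreasing functions of the individual criteria.

## 1. Introduction

An agent with several performance criteria can state its goal as a target set for the long-term average reward vector. Approachability theory (Blackwell, 1956; Shimkin and Shwartz, 1993) determines which convex sets can be reached against every policy of an adversary. An agent that knows the model can inspect these sets and choose among them by any rule it likes. A learning agent does not know which sets are available.

Mannor and Shimkin (2004, Section 7) address this difficulty by fixing a continuous nested family of convex sets and learning to approach, approximately, its smallest approachable member. Constrained optimization is a special case. Many other objectives are not, including the sum or product of the guaranteed rewards and the lexicographic order used for Markov decision processes by Gábor et al. (1998). This paper examines whether nestedness is a convenience of the analysis or a real limit on learning.

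A small example shows where a limit can come from. A server divides its capacity between two traffic classes, and can produce any throughput vector on the segment from $e_1=(1,0)$ to $e_2=(0,1)$. The adversary has one further action, which hands all capacity to one particular class. The learner does not know which class this is. If the action is never used, the learner's long-run play guarantees some class $i$ at most $1/2$. Suppose the unused action is the one that favors class $i$. Then nothing can be guaranteed to the other class, and an informed agent guarantees the vector $e_i$. The learner guarantees at most $e_i/2$.

No learner, therefore, always attains a Pareto efficient guarantee. A more modest requirement is *admissibility*: an informed agent should never be able to guarantee strictly more in all directions of interest at once. This requirement mentions no preference order, and it is imposed on each game separately. We show that it nevertheless forces the learner to use a single nested family across games.

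Our main results are the following. All concern finite recurrent games, an unrestricted adversary, and learners in the sense of Definition 1.

1. On games in which the learner is passive at the reference state, a learner is admissible exactly when it approaches the strictly approachable members of one nested family without jumps (Theorem 11). There are versions for approximate admissibility and for games of bounded size. For the coordinate directions, passivity is not needed (Corollary 13).
2. If any two members of a family of closed convex sets have a convex union, one learner approaches all its approachable members (Theorem 9). For finitely generated families, this condition is necessary even to approach the smallest approachable member when there is one (Theorem 14).
3. Among nondecreasing upper semicontinuous functions of the guarantee vector, a learner can optimize precisely those of the form $\min_i\varphi_i(x_i)$ with nondecreasing $\varphi_i$ (Theorem 15).

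The closest later work also uses nested families. Mannor et al. (2014) study the expansions of a given set in unknown repeated games. Yu et al. (2021) and Miryoosefi and Jin (2022) approach the smallest approachable expansion in episodic Markov games, with explicit finite-sample bounds. We know of no earlier converse to such results. Arunachaleswaran et al. (2024) study a different kind of undominated learning algorithm, with known scalar payoffs and an opponent whose payoffs are unknown.

Our lower bounds borrow from two areas of economics. An adversary that can withhold actions imposes on the learner a form of the monotonicity axiom of bargaining theory. That axiom conflicts with Pareto efficiency (Luce and Raiffa, 1957) and leads to solutions that follow a fixed monotone path (Kalai, 1977; Thomson and Myerson, 1980). The example above and Corollary 13 are counterparts of these facts. For general convex targets we construct the nested family by an elimination argument, similar to those in revealed preference theory (Afriat, 1967; Fostel et al., 2004).

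Section 2 defines the model and Section 3 collects preliminary facts. Section 4 presents the algorithm. Section 5 characterizes admissible learners, and Section 6 treats prescribed families and objective functions.

## 2. Multi-Criterion Stochastic Games

This section defines the games, the learner, and the way policies are compared.

### 2.1 Model Definition

The learning agent is P1 and the adversary is P2. We fix the reward dimension $k$ and a finite action set $\mathcal A$ for P1, with $|\mathcal A|\ge2$. A game $G$ consists of:

1. a finite state set $\mathcal S$, with a reference state $s^*$ at which play starts;
2. a finite nonempty set $\mathcal B(s)$ of actions of P2 at each state;
3. for each triple $\zeta=(s,a,b)$, a distribution of the reward vector and the next state.

Rewards have Euclidean norm at most some $M$, which may depend on the game. We write $m(\zeta)$ for the mean reward and $P(\cdot|\zeta)$ for the transition law. The *size* of the game is $\sum_s|\mathcal B(s)|$.

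The players move simultaneously and observe past states, actions and rewards. The reward at stage $t$ is $m_t$, and $\hat m_n=\frac1n\sum_{t<n}m_t$. Let $\tau=\min\{t>0:s_t=s^*\}$. Every game in this paper satisfies the recurrence condition of Mannor and Shimkin (2004).

**Assumption 1 (Recurrence)** *There is a constant $N$, depending on the game, such that $\mathbb E\,\tau^2\le N$ from every initial state and under every pair of policies.*

**Definition 1** *A* learner *is a rule that assigns a mixed action of P1 to each finite history, is the same in all games, and is invariant under one-to-one renaming of the states and of P2's actions.*

Thus a learner is not shown $\mathcal S$ or the sets $\mathcal B(s)$, and it recognizes $s^*$ as the initial state. Any algorithm that indexes states and opposing actions by their order of first appearance is a learner. By a *policy* we mean a rule that may depend on the game.

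A game is *passive* if the distribution attached to $(s^*,a,b)$ does not depend on $a$.

**Remark 2** *Every game can be rewritten as a passive one. Precede each stage by an idle stage with zero reward, and double the original rewards. The average rewards at even times are then those of the original game.*

### 2.2 Guarantees and Admissibility

A policy *approaches* a closed set $T$ if $d(\hat m_n,T)\to0$ almost surely against every policy of P2. Since rewards are bounded, this means that all limit points of $\hat m_n$ lie in $T$. The set is *approachable* if such a policy exists. It is *strictly approachable* if its interior contains a compact convex approachable set.

For a unit vector $u$, the *guarantee* $g^\pi_G(u)$ of a policy $\pi$ is the largest $c$ such that

$$\liminf_{n\to\infty}u\cdot\hat m_n\ge c\quad\text{almost surely, against every policy of P2.}$$

It lies in $[-M,M]$ and is $M$-Lipschitz in $u$.

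Fix a nonempty closed set $U$ of unit vectors, the directions of interest. Taking $U=\{e_1,\dots,e_k\}$ compares policies criterion by criterion. Taking all nonnegative unit vectors compares all weighted sums of criteria. Taking the whole sphere suits regulation problems, where the average should be confined to a small set.

**Definition 3** *Let $\varepsilon\ge0$. A learner $\pi$ is* $\varepsilon$-dominated *in $G$ if some policy $\pi'$ satisfies $g^{\pi'}_G(u)>g^\pi_G(u)+\varepsilon$ for all $u\in U$. It is* $\varepsilon$-admissible *on a class of games if it is $\varepsilon$-dominated in none of them. We omit $\varepsilon$ when it is zero.*

A *$U$-set* is an intersection of half-spaces $\{x:u\cdot x\ge c\}$ with $u\in U$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$.

**Definition 4** *A* scale *is an increasing family $(T_\alpha)_{0<\alpha<1}$ of $U$-sets with $\gamma(T_\alpha)=\alpha$.*

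The normalization says only that the family sweeps out the space without jumps. It takes the place of the continuity assumption of Mannor and Shimkin. Up to reparametrization, and for suitable $U$, examples include concentric balls and orthants whose corner slides along the diagonal. The family used for constrained optimization also gives a scale, once it is continued by gradually relaxing the constraints.

## 3. Preliminaries

We recall the approachability criterion and then prove two lemmas used in the lower bounds.

### 3.1 Projected Games

Let $v_G(u)$ be the value of the zero-sum average reward game with reward $u\cdot m$. Under Assumption 1, the discounted value at any state differs from that at $s^*$ by at most $H=2M\sqrt N$.

The standard vanishing discount argument (see Filar and Vrieze, 1996) then gives, for each unit vector $u$, a stationary policy $f$ and a function $h$ with $h(s^*)=0$ and $|h|\le H$ such that

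$$\sum_a f(a|s)\Big[u\cdot m(s,a,b)+\sum_{s'}P(s'|s,a,b)h(s')\Big]\ge c+h(s)\quad\text{for all }s,b,\tag{1}$$

with $c=v_G(u)$. Conversely, summing (1) along the play shows that any solution $(c,h,f)$ has $c\le v_G(u)$.

**Theorem 5 (Shimkin and Shwartz, 1993)** *A closed convex set $T$ is approachable in $G$ if and only if $v_G(u)\ge\inf_{x\in T}u\cdot x$ for every unit vector $u$.*

This is the form stated by Mannor and Shimkin (2004, Theorem 7). If $T$ is approachable, so is its intersection with the ball of radius $M$. Hence, for every unit vector $u$, an approachable closed convex set contains a point $x$ with

$$\|x\|\le M,\qquad u\cdot x\le v_G(u).\tag{2}$$

### 3.2 A Geometric Form of Domination

Define

$$O^\pi_\varepsilon(G)=\{x:\ u\cdot x\ge g^\pi_G(u)+\varepsilon\ \text{ for all }u\in U\}.$$

The policy $\pi$ approaches $O^\pi_0(G)$, as one sees by considering a countable dense subset of $U$. It approaches a $U$-set $T$ if and only if $O^\pi_0(G)\subseteq T$.

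**Lemma 6** *A learner $\pi$ is $\varepsilon$-dominated in $G$ if and only if $O^\pi_\varepsilon(G)$ is strictly approachable in $G$.*

**Proof** Suppose $\pi'$ $\varepsilon$-dominates $\pi$. The set
$$K=\{x:u\cdot x\ge g^{\pi'}_G(u)\text{ for all unit }u\}$$
is compact and convex, and $\pi'$ approaches it. The continuous function $g^{\pi'}_G-g^\pi_G-\varepsilon$ has a positive minimum on $U$, so $K$ lies in the interior of $O^\pi_\varepsilon(G)$. Conversely, a policy that approaches a compact subset of this interior $\varepsilon$-dominates $\pi$. ∎

### 3.3 Gluing Games

Let $G_1,\dots,G_J$ be games, of which at most one is not passive. Rename their states and P2's actions so that they are disjoint, and identify the reference states. At the common reference state, give P2 all the actions that it has there in any of the games. Call the result $G_1\vee\dots\vee G_J$.

In this game P2 chooses, at each visit to $s^*$, which component is played until the next visit. Assumption 1 holds with the largest of the components' constants. Sizes add, and the game is passive if all its components are.

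**Lemma 7** *Let $G=G_1\vee\dots\vee G_J$.*

*(a) A learner that approaches a set in $G$ approaches it in each $G_i$. In particular, $g^\pi_G\le\min_i g^\pi_{G_i}$ for every learner $\pi$.*

*(b) A closed convex set that is approachable in each $G_i$ is approachable in $G$.*

**Proof** (a) Any policy of P2 in $G_i$ can be used in $G$. By Definition 1, the resulting reward sequences have the same law.

(b) Fix $u$, and take solutions $(v_{G_i}(u),h_i,f_i)$ of (1). The functions $h_i$ agree at $s^*$, and P1's action at $s^*$ matters in at most one component. The solutions therefore combine into a solution of (1) in $G$ with $c=\min_i v_{G_i}(u)$. Thus $v_G\ge\min_i v_{G_i}$, and Theorem 5 applies. ∎

For $x,x'\in\mathbb R^k$, let $G[x,x']$ be the passive game that alternates between two states and in which P2 has no choice. The reward at $s^*$ is zero. At the other state P1 chooses between the rewards $2x$ and $2x'$. Both $\{x\}$ and $\{x'\}$ are approachable, and all limit points of $\hat m_n$ lie on the segment $[x,x']$. We write $G[x]$ for $G[x,x]$. The example in the introduction is $G[e_1,e_2]\vee G[e_i]$.

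## 4. The Target Point Algorithm

In this section we give the learning algorithm that matches the lower bounds. Call a family $\mathcal F$ of nonempty closed convex sets *union-convex* if the union of any two members is convex. Every nested family is union-convex. A non-nested example is obtained by fixing pairwise disjoint, relatively open caps of a closed ball and taking all sets formed by removing some of them.

The following lemma is an elementary relative of the intersection theorem of Klee (1951).

**Lemma 8** *Let $\mathcal F$ be union-convex, and let $Q$ be nonempty, compact and convex. Some point $y(Q)\in Q$ belongs to every member of $\mathcal F$ that meets $Q$.*

**Proof** Suppose $Q$ meets $T,T'\in\mathcal F$. A segment from $Q\cap T$ to $Q\cap T'$ is connected and is covered by the closed sets $T$ and $T'$. It therefore meets $T\cap T'$.

Consequently, if $Q$ meets $T_1,\dots,T_r$, then the compact convex set $Q\cap T_1$ meets $T_2,\dots,T_r$. By induction, $Q\cap T_1\cap\dots\cap T_r$ is nonempty. Compactness extends this to infinitely many members. ∎

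The algorithm never decides which members are approachable. In each cycle it has a steering direction $u$ and an optimistic estimate $c$ of $v_G(u)$. By (2), every approachable member meets a bounded part of the half-space $\{u\cdot x\le c\}$. Lemma 8 then supplies a target point that lies in all of them, and the agent steers its total reward toward the accumulated target points.

Steering toward auxiliary target points appears in Bernstein and Shimkin (2015) and Shimkin (2016). The optimistic estimates follow the approach of Bartlett and Tewari (2009), Jaksch et al. (2010) and Wei et al. (2017).

Cycle $j\ge1$ starts at the time $t_j$ of the $j$th visit to $s^*$. It has length $\tau_j$ and total reward $R_j$. Let $\nu_j(\zeta)$ count the occurrences of the triple $\zeta$ before $t_j$. Let $\bar m_j(\zeta)$ and $\bar P_j(\cdot|\zeta)$ be the empirical mean reward and transition law, taken to be zero and the point mass at $s^*$ when $\nu_j(\zeta)=0$. Put

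$$\Lambda_j=\log(t_j+3),\qquad \beta_j(\zeta)=\frac{\Lambda_j^2}{\sqrt{\max\{1,\nu_j(\zeta)\}}}.$$

A *certificate* for $u$ consists of a number $c\le\Lambda_j$, a function $h$ with $|h|\le\Lambda_j$ and $h(s^*)=0$, and a stationary policy $f$. On states not yet seen, $h$ is zero and $f$ is uniform. For every pair $(s,b)$ seen before $t_j$, we require

$$\sum_a f(a|s)\Big[u\cdot\bar m_j(s,a,b)+\sum_{s'}\bar P_j(s'|s,a,b)h(s')+\beta_j(s,a,b)\Big]\ge c+h(s).\tag{3}$$

By compactness, there is a certificate with largest $c$.

> **Input:** a union-convex family $\mathcal F$.
>
> 0. Set $E_1=0$. For $j=1,2,\dots$, repeat steps 1–4.
> 1. Let $u_j=E_j/\|E_j\|$, or $u_j=e_1$ if $E_j=0$.
> 2. Choose a certificate $(c_j,h_j,f_j)$ for $u_j$ with largest $c_j$.
> 3. Let $Q_j=\{x:\|x\|\le\Lambda_j,\ u_j\cdot x\le\max(c_j,-\Lambda_j)\}$ and $y_j=y(Q_j)$.
> 4. Play $f_j$ until the return to $s^*$, and set $E_{j+1}=E_j+\tau_jy_j-R_j$.

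Figure 1: The target point algorithm.

States and P2's actions are indexed by first appearance, so the algorithm is a learner.

**Theorem 9** *Let $\mathcal F$ be union-convex. In every game and against every policy of P2, almost surely, the target point algorithm satisfies*

$$d(\hat m_n,T)=O\big(n^{-1/2}\log^4n\big)\quad\text{for every approachable }T\in\mathcal F.$$

*The implied constant may depend on the game and on the sample path.*

**Proof** We begin with three facts that hold almost surely.

First, $\tau_j=O(\Lambda_j)$. Indeed, after any history, $s^*$ is reached within $\lceil2\sqrt N\rceil$ stages with probability at least $3/4$. Cycle lengths thus have uniformly geometric tails, and the claim follows from the Borel–Cantelli lemma and $j\le t_j+1$.

Second, for all large $j$ and all $\zeta$,

$$\|\bar m_j(\zeta)-m(\zeta)\|+\Lambda_j\|\bar P_j(\cdot|\zeta)-P(\cdot|\zeta)\|_1\le\beta_j(\zeta).\tag{4}$$

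To see this, realize the successive outcomes of each triple as an independent and identically distributed sequence. By Hoeffding's inequality and the Borel–Cantelli lemma, both norms are $O\big(\sqrt{\Lambda_j/\max\{1,\nu_j(\zeta)\}}\big)$.

Third, for all large $j$ we have $\Lambda_j\ge\max(M,H)$, and every pair $(s,b)$ that occurs in cycle $j$ has occurred before $t_j$.

*The target points.* For large $j$, inequality (4) shows that the solution of (1), restricted to the states seen so far, is a certificate. Hence $c_j\ge v_G(u_j)\ge-\Lambda_j$. By (2), $Q_j$ meets every approachable $T\in\mathcal F$. Therefore

$$y_j\in T\quad\text{and}\quad u_j\cdot y_j\le c_j\qquad\text{for all large }j.\tag{5}$$

*The tracking error.* For a stage $t$ in cycle $j$, write $\zeta_t=(s_t,a_t,b_t)$ and put

$$X_t=u_j\cdot m_t+h_j(s_{t+1})-h_j(s_t)+2\beta_j(\zeta_t).$$

Let $\xi_t$ be $X_t$ minus its conditional expectation given the past, $s_t$ and $b_t$. These are martingale differences, and $|X_t|\le M+4\log^2(t+3)$.

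For large $j$, inequalities (3) and (4) show that this conditional expectation is at least $c_j$. The terms involving $h_j$ cancel over a cycle. With $\Delta_j=\tau_jy_j-R_j$, we obtain from (5)

$$u_j\cdot\Delta_j\le\sum_{t=t_j}^{t_{j+1}-1}\big(2\beta_j(\zeta_t)-\xi_t\big).\tag{6}$$

Let $\psi_j=\sqrt{\|E_j\|^2+j}$ and $w_j=\|E_j\|/\psi_j\in[0,1]$. Concavity of the square root gives

$$\psi_{j+1}\le\psi_j+w_j\,u_j\cdot\Delta_j+\frac{\|\Delta_j\|^2+1}{2\sqrt j}.\tag{7}$$

Sum (7) over the cycles before $n=t_J$ and apply (6). Finitely many initial cycles contribute $O(1)$. The remaining terms are bounded as follows.

- Since $\|\Delta_j\|\le\tau_j(\Lambda_j+M)=O(\log^2n)$, the last terms of (7) sum to $O(\sqrt n\log^4n)$.
- If the $i$th occurrence of $\zeta$ falls in cycle $j$, then $\nu_j(\zeta)\ge i-\tau_j$. Thus the terms $\beta_j(\zeta_t)$ sum to $O(\sqrt n\log^2n)$.
- The weights $w_j$ are known at the start of each cycle. By Azuma's inequality and the Borel–Cantelli lemma, the terms $w_j\xi_t$ sum to $O(\sqrt n\log^{5/2}n)$.

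Hence $\|E_J\|=O(\sqrt n\log^4n)$. Now $n\hat m_n=\sum_{j<J}\tau_jy_j-E_J$. By (5) and the convexity of $T$, the asserted bound holds at the times $t_J$. Between consecutive such times the average moves by $O(n^{-1}\log n)$. ∎

**Remark 10** *Compared with Theorem 22 of Mannor and Shimkin (2004), the convergence is exact, the family need not be continuous or nested, and no convergence of the value estimates is assumed. We make no claim of computational efficiency. To make step 3 measurable for an arbitrary family, replace $Q_j$ by the first rational polytope, in a fixed enumeration, that contains $Q_j$ and lies within distance $1/j$ of it. This adds $\tau_j/j$ to (6) and leaves the bound unchanged.*

## 5. Admissible Learners

We now prove the main result. Admissibility is a condition on each game separately, but gluing turns it into a consistency condition across games.

### 5.1 The Characterization

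**Theorem 11** *Let $\pi$ be a learner and let $\varepsilon\ge0$. The following are equivalent.*

*(i) The learner $\pi$ is $\varepsilon$-admissible on the class of passive games.*

*(ii) There is a scale $(T_\alpha)$ such that, in every passive game $G$,*

$$O^\pi_\varepsilon(G)\subseteq T_\alpha\quad\text{whenever }T_\alpha\text{ is strictly approachable in }G.\tag{8}$$

*For $\varepsilon=0$, condition (8) says that $\pi$ approaches every strictly approachable member of the scale.*

**Proof** Assume (i). For a finite nonempty set $Z\subset\mathbb R^k$, let $\mathcal G(Z)$ be the class of passive games in which the convex hull $\operatorname{co}Z$ is approachable. This class grows with $Z$.

*Step 1: each finite set has a protected direction.* We claim that some $u\in U$ satisfies

$$g^\pi_G(u)+\varepsilon\ge\min_{z\in Z}u\cdot z\qquad\text{for all }G\in\mathcal G(Z).\tag{9}$$

Otherwise the relatively open sets

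$$\Big\{u\in U:\ g^\pi_G(u)+\varepsilon<\min_{z\in Z}u\cdot z\Big\},\qquad G\in\mathcal G(Z),$$

cover $U$. Choose a finite subcover and glue the corresponding games. By Lemma 7(b), some policy approaches $\operatorname{co}Z$ in the glued game. By Lemma 7(a), that policy $\varepsilon$-dominates $\pi$, contrary to (i).

*Step 2: an order on the reward space.* Let $D=\{z_1,z_2,\dots\}$ be dense in $\mathbb R^k$. We construct a linear order $\preceq$ on $D$ and directions $u_z\in U$ such that, for every $z\in D$,

$$u_z\cdot y\ge u_z\cdot z\qquad\text{for all }y\succeq z,\tag{10}$$

$$g^\pi_G(u_z)+\varepsilon\ge u_z\cdot z\qquad\text{if }G\in\mathcal G(Z)\text{ for some finite }Z\subseteq\{y:y\succeq z\}.\tag{11}$$

First consider $D_r=\{z_1,\dots,z_r\}$. Apply Step 1 to obtain a direction $u$. Remove a point $z$ that minimizes $u\cdot z$, and set $u_z=u$. Repeat with the remaining points until none is left. Ordering the points by their time of removal gives (10) and (11) on $D_r$.

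By a diagonal argument, there is a subsequence of $r$ along which the order of each pair is eventually constant and each $u_z$ converges in $U$. The limiting relation is a linear order on $D$. Each instance of (10) or (11) involves finitely many points and is preserved under limits of $u_z$, because $g^\pi_G$ is continuous. Both properties therefore hold on $D$.

*Step 3: a nested family.* For $z\in D$, define the $U$-set

$$C_z=\{x:\ u_y\cdot x\ge u_y\cdot y\ \text{ for all }y\preceq z\}.$$

These sets are nested, and $z\in C_z$ by (10). A point $y\preceq z$ lies on the boundary of one of the defining half-spaces, so

$$y\notin\operatorname{int}C_z\qquad\text{for all }y\preceq z.\tag{12}$$

Suppose that $C_z$ is strictly approachable in a passive game $G$, and let $K\subset\operatorname{int}C_z$ be compact and approachable. Each point of $K$ is interior to a simplex with vertices in $D\cap\operatorname{int}C_z$. By compactness, $K\subseteq\operatorname{co}Z$ for some finite $Z\subset D\cap\operatorname{int}C_z$.

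Then $G\in\mathcal G(Z)$, and by (12) all points of $Z$ come after $z$. We may thus apply (11) at every $y\preceq z$, obtaining $g^\pi_G(u_y)+\varepsilon\ge u_y\cdot y$. It follows that $O^\pi_\varepsilon(G)\subseteq C_z$.

*Step 4: the family has no jumps.* For $0<\alpha<1$, put

$$T_\alpha=\bigcap\{C_z:\gamma(C_z)\ge\alpha\},\qquad V_\alpha=\bigcup\{C_z:\gamma(C_z)<\alpha\},$$

where an empty intersection is $\mathbb R^k$. The sets $C_z$ form a countable chain. Hence $V_\alpha$ is convex and $\gamma(V_\alpha)\le\alpha\le\gamma(T_\alpha)$.

Let $z\in D\cap\operatorname{int}T_\alpha$. Since $z\notin\operatorname{int}C_z$, we must have $\gamma(C_z)<\alpha$, and so $z\in V_\alpha$. Thus $\operatorname{int}T_\alpha$ lies in the closure of $V_\alpha$. Boundaries of convex sets have measure zero, so $\gamma(T_\alpha)=\alpha$, and $(T_\alpha)$ is a scale.

If $T_\alpha$ is strictly approachable, so is every $C_z$ in its defining intersection. Step 3 then gives (8), which proves (ii).

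*The converse.* Suppose that (8) holds in a game $G$, passive or not, and that $\pi$ is $\varepsilon$-dominated in $G$. By Lemma 6, the interior of $O^\pi_\varepsilon(G)$ contains a compact convex approachable set $K$. Let

$$\alpha^*=\inf\big(\{\alpha:K\subset\operatorname{int}T_\alpha\}\cup\{1\}\big),\qquad T^+=\bigcap_{\alpha>\alpha^*}T_\alpha .$$

Then $\gamma(T^+)=\alpha^*$, and (8) gives $O^\pi_\varepsilon(G)\subseteq T^+$. In particular, $K\subset\operatorname{int}T^+$ and $\alpha^*>0$.

The set $W=\bigcup_{\alpha<\alpha^*}\operatorname{int}T_\alpha$ is an open convex subset of $\operatorname{int}T^+$ with the same measure. The two sets are equal: a point of $\operatorname{int}T^+\setminus W$ could be separated from $W$ by a hyperplane, leaving a part of $T^+$ of positive measure outside $W$. Hence $K\subset W$. By compactness, $K\subset\operatorname{int}T_\alpha$ for some $\alpha<\alpha^*$, a contradiction. ∎

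By Theorem 9, every scale is followed by some learner, and the converse just proved shows that this learner is admissible on all games.

The case $\varepsilon>0$ has a simple reading when $U$ consists of nonnegative vectors. Let $\mathbf 1=(1,\dots,1)$. Then $u\cdot\mathbf 1\ge1$ for $u\in U$, so $O^\pi_0(G)+\varepsilon\mathbf 1\subseteq O^\pi_\varepsilon(G)$. An $\varepsilon$-admissible learner therefore approaches $T_\alpha-\varepsilon\mathbf 1$ in every passive game in which $T_\alpha$ is strictly approachable.

### 5.2 Games of Bounded Size

The argument does not need arbitrarily large games. It also applies to a learner designed for a known bound on the size.

**Corollary 12** *Let $U$ be finite. If a learner is $\varepsilon$-admissible on passive games of size at most $|U|L$, then there is a scale for which (8) holds in all passive games of size at most $L$.*

**Proof** Restrict $\mathcal G(Z)$ to games of size at most $L$. The subcover in Step 1 needs at most $|U|$ games, and admissibility is used nowhere else. ∎

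Gluing preserves bounds on $M$ and $N$, so these may also be imposed on both classes. For infinite $U$ and a fixed $M$, take a finite $\delta$-net $U'\subseteq U$. Since guarantees are $M$-Lipschitz, $\varepsilon$-admissibility for $U$ implies $(\varepsilon+2M\delta)$-admissibility for $U'$, and the corollary applies to $U'$.

### 5.3 The Coordinate Directions

Let $U=\{e_1,\dots,e_k\}$. The nonempty $U$-sets are now the orthants $\{x:x\ge p\}$, where coordinates of $p$ may equal $-\infty$. Write

$$\mathbf g^\pi(G)=\big(g^\pi_G(e_1),\dots,g^\pi_G(e_k)\big)$$

for the *guarantee vector*. In this case the characterization extends to all games, including repeated matrix games.

**Corollary 13** *For the coordinate directions, a learner is admissible on the class of all games if and only if there is a scale of orthants whose strictly approachable members it approaches in every game.*

**Proof** The converse part of Theorem 11 did not use passivity, which proves sufficiency.

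For necessity, take the scale given by Theorem 11. Suppose $T_\alpha=\{x\ge p\}$ is strictly approachable in an arbitrary game $G$. Then an orthant $\{x\ge q\}$ is approachable in $G$ for some $q\in\mathbb R^k$ that exceeds $p$ in every coordinate.

If $\pi$ does not approach $T_\alpha$, we may assume $g^\pi_G(e_1)<p_1$. Choose $w=(w_1,q_2,\dots,q_k)$ with $g^\pi_G(e_1)<w_1<p_1$. Choose also $x$ with $p_i<x_i<q_i$ for all $i$.

In the passive game $G[x,w]$ the set $T_\alpha$ is strictly approachable, so $\pi$ approaches it. The limit points of the average reward therefore lie on $[x,w]$ and differ from $w$. Their $i$th coordinates are less than $w_i$ for all $i\ge2$, and so are the corresponding guarantees.

By Lemma 7(a), every coordinate of $\mathbf g^\pi(G\vee G[x,w])$ is less than that of $w$. By Lemma 7(b), the orthant with corner $w$ is approachable in this game. Thus $\pi$ is dominated, a contradiction. ∎

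## 6. Prescribed Families and Objectives

We next determine which goals, specified in advance, a learner can attain.

### 6.1 Families of Target Sets

Call a family $\mathcal F$ *finitely generated* if each $T\in\mathcal F$ has a finite subset $Z$ such that every member containing $Z$ contains $T$. Finite families, families of polytopes and families of orthants with finite corners have this property.

**Theorem 14** *For a finitely generated family $\mathcal F$ of nonempty closed convex sets, the following are equivalent.*

*(i) The family is union-convex.*

*(ii) Some learner approaches every approachable member in every game.*

*(iii) Some learner approaches the smallest approachable member, with respect to inclusion, in every game that has one.*

*The equivalence of (i) and (ii) holds without finite generation.*

An informed agent can meet the goal in (iii) for any family, so the obstruction is due to learning alone.

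**Proof** Theorem 9 shows that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii), and take $T,T'\in\mathcal F$, $x\in T$ and $x'\in T'$. Let $Z$ generate $T$, and glue $G[x,x']$ to the games $G[z]$, $z\in Z$. By Lemma 7(b), $T$ is approachable in the glued game. Since P2 can force convergence to any $z\in Z$, every approachable member contains $Z$, and hence contains $T$.

The learner therefore approaches $T$ in the glued game, and by Lemma 7(a) also in $G[x,x']$. In the same way it approaches $T'$ in $G[x,x']$. Under (ii), these two conclusions are immediate and need no generating set.

A limit point of the average reward in $G[x,x']$ now gives a point $w\in[x,x']\cap T\cap T'$. Then $[x,w]\subseteq T$ and $[w,x']\subseteq T'$. Hence $T\cup T'$ is convex. ∎

Two orthants with incomparable corners have a nonconvex union. For families of orthants with finite corners, nestedness is therefore exactly the condition for learning the smallest approachable member.

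### 6.2 Functions of the Guarantee Vector

Let $\Psi:\mathbb R^k\to[-\infty,\infty)$. Call a learner $\pi$ *$\Psi$-optimal* if $\Psi(\mathbf g^\pi(G))\ge\Psi(\mathbf g^{\pi'}(G))$ for all games $G$ and policies $\pi'$.

**Theorem 15** *Let $\Psi$ be nondecreasing and upper semicontinuous. A $\Psi$-optimal learner exists if and only if $\Psi(x)=\min_i\varphi_i(x_i)$ for nondecreasing functions $\varphi_i:\mathbb R\to[-\infty,\infty]$.*

**Proof** Write $\wedge$ for the coordinatewise minimum. The stated form is equivalent to

$$\Psi(x\wedge x')=\min\{\Psi(x),\Psi(x')\}\qquad\text{for all }x,x'.\tag{13}$$

One direction is clear. Given (13), set $\varphi_i(t)=\sup\{\Psi(x):x_i\le t\}$, so that $\Psi(x)\le\min_i\varphi_i(x_i)$. If $\lambda<\min_i\varphi_i(x_i)$, choose points $x^i$ with $x^i_i\le x_i$ and $\Psi(x^i)>\lambda$. Their coordinatewise minimum is at most $x$, so $\Psi(x)>\lambda$. This proves the representation.

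*Sufficiency.* Under (13), the nonempty sets $L_\lambda=\{\Psi\ge\lambda\}$, $\lambda\in\mathbb R$, are closed, nested, upward closed and stable under $\wedge$. They are convex, since a convex combination of two points is at least their minimum. Let $\pi$ be the target point algorithm for this family.

If some policy has its guarantee vector in $L_\lambda$, then $L_\lambda$ is approachable, and $\pi$ approaches it. For each $\eta>0$ and each $i$, there is then $x^i\in L_\lambda$ with $x^i_i\le g^\pi_G(e_i)+\eta$. Taking the minimum of these points shows that $\mathbf g^\pi(G)+\eta\mathbf 1\in L_\lambda$. Letting $\eta\to0$ proves that $\pi$ is $\Psi$-optimal.

*Necessity.* Let $\pi$ be $\Psi$-optimal. Write $x=q+a$ and $x'=q+a'$, where $q=x\wedge x'$. The vectors $a$ and $a'$ are nonnegative and have disjoint supports. In $G[x,x']$, the guarantee vector of $\pi$ is at most some point $w=q+ta+(1-t)a'$ of the segment.

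In $G[x,x']\vee G[x]$, Lemma 7 shows that an informed agent guarantees $x$, while $\pi$ guarantees at most $w\wedge x=q+ta$. The same argument applies to $x'$. Optimality therefore gives

$$\Psi(q+ta)\ge\Psi(x),\qquad\Psi\big(q+(1-t)a'\big)\ge\Psi(x').$$

The new pair of points has the same minimum $q$. Neither offset has grown, and one has been at least halved. Repeating the argument produces two sequences, at least one of which converges to $q$. Upper semicontinuity gives $\Psi(q)\ge\min\{\Psi(x),\Psi(x')\}$, and monotonicity gives the reverse inequality. ∎

Weighted max-min objectives have the required form. So does constrained optimization, with $\varphi_1(t)=t$ and each other $\varphi_i$ equal to $+\infty$ or $-\infty$ according to whether its constraint holds. For $k\ge2$, the sum of the guarantees does not. This objective differs from the guarantee of the sum, which is an ordinary scalar problem.

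**Remark 16** *The lower bounds use an adversary that withholds some actions forever. Requiring P2 to use all its actions eventually does not help if convergence must be uniform over P2's policies, as in Blackwell's definition. The probability of an error during a finite interval depends only on play up to the end of that interval. Any policy of P2 can be modified afterwards to meet the requirement, so the uniform bounds extend to all policies.*

## 7. Conclusion

We have shown that the nested families of Mannor and Shimkin describe all admissible learners, in the sense of Definitions 1 and 3, on passive recurrent games. For the coordinate directions the same holds on all recurrent games. Their framework extends to union-convex families, with exact convergence, and among finitely generated families of closed convex sets it extends no further.

Several questions remain. We do not know for which other direction sets passivity can be dropped, or whether the factor $|U|$ in Corollary 12 is needed. The bound in Theorem 9 is asymptotic, and an efficient implementation with explicit finite-time constants would be useful. Nonconvex targets need a different argument, since Lemma 7(b) depends on convexity.

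## References

S. N. Afriat. The construction of utility functions from expenditure data. *International Economic Review*, 8:67–77, 1967.

E. R. Arunachaleswaran, N. Collina, and J. Schneider. Pareto-optimal algorithms for learning in games. In *ACM Conference on Economics and Computation*, 2024.

P. L. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In *Uncertainty in Artificial Intelligence*, 2009.

A. Bernstein and N. Shimkin. Response-based approachability with applications to generalized no-regret problems. *Journal of Machine Learning Research*, 16:747–773, 2015.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

J. Filar and K. Vrieze. *Competitive Markov Decision Processes*. Springer, 1996.

A. Fostel, H. E. Scarf, and M. J. Todd. Two new proofs of Afriat's theorem. *Economic Theory*, 24:211–219, 2004.

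Z. Gábor, Z. Kalmár, and C. Szepesvári. Multi-criteria reinforcement learning. In *International Conference on Machine Learning*, 1998.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

E. Kalai. Proportional solutions to bargaining situations: Interpersonal utility comparisons. *Econometrica*, 45:1623–1630, 1977.

V. Klee. On certain intersection properties of convex sets. *Canadian Journal of Mathematics*, 3:272–275, 1951.

R. D. Luce and H. Raiffa. *Games and Decisions*. Wiley, 1957.

S. Mannor, V. Perchet, and G. Stoltz. Approachability in unknown games: Online learning meets multi-objective optimization. In *Conference on Learning Theory*, 2014.

S. Mannor and N. Shimkin. A geometric approach to multi-criterion reinforcement learning. *Journal of Machine Learning Research*, 5:325–360, 2004.

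S. Miryoosefi and C. Jin. A simple reward-free approach to constrained reinforcement learning. In *International Conference on Machine Learning*, 2022.

N. Shimkin. An online convex optimization approach to Blackwell's approachability. *Journal of Machine Learning Research*, 17, 2016.

N. Shimkin and A. Shwartz. Guaranteed performance regions in Markovian systems with competing decision makers. *IEEE Transactions on Automatic Control*, 38:84–95, 1993.

W. Thomson and R. B. Myerson. Monotonicity and independence axioms. *International Journal of Game Theory*, 9:37–49, 1980.

C.-Y. Wei, Y.-T. Hong, and C.-J. Lu. Online reinforcement learning in stochastic games. In *Advances in Neural Information Processing Systems*, 2017.

T. Yu, Y. Tian, J. Zhang, and S. Sra. Provably efficient algorithms for multi-objective competitive RL. In *International Conference on Machine Learning*, 2021.
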